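\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Minimal Time of Boundary Controllability for One-Dimensional Wave Equations with Transparent and Opaque Interior Degeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $y_{tt}=(ay_x)_x$ on an interval with $L^2$ Dirichlet controls. The coefficient vanishes at an interior point $x_1$, is positive and locally Lipschitz elsewhere, and satisfies $|x-x_1||a'|\le\mu a$ near $x_1$ with $\mu<2$. Let $L_1,L_2$ be the travel times from $x_1$ to the two ends. We prove the following alternative. If $1/a$ is integrable and the transfer matrix across $x_1$ is bounded in the frequency, then exact controllability holds precisely for $T\ge L_1+L_2$ with two controls, and precisely for $T\ge2(L_1+L_2)$ with one. Otherwise the infimum of the control times with two controls is $2\max\{L_1,L_2\}$, and one control never suffices. Both cases occur for weak degeneration. Under an additional bounded variation assumption, the first case is equivalent to a doubling condition on $dx/a$. We also find the sharp loss of regularity caused by a weak degeneration, and we extend the results to finitely many degeneration points, at most one of which is strong.
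\end{abstract}

\begin{keywords}
Degenerate wave equation, boundary control, minimal time, one-sided control, transfer matrix, loss of regularity.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07, 34B24.
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Transparent and Opaque Interior Degeneration}{Transparent and Opaque Interior Degeneration}

\section{Introduction}
\label{Sec1}

This paper determines how long it takes to control, from one end or from both, a string whose stiffness vanishes at interior points. Let
\[
\Omega=(c,d),\qquad S=\{x_1<\dots<x_N\}\subset\Omega,\qquad \Omega_0=\Omega\setminus S.
\]
Throughout, the coefficient $a$ has the following properties:
\begin{enumerate}
\item[(i)] $a\in C(\overline\Omega)$, $a=0$ on $S$, and $a$ is positive and locally Lipschitz on $\overline\Omega\setminus S$;
\item[(ii)] for some $\mu\in(0,2)$, $|x-x_j||a'(x)|\le\mu a(x)$ a.e.\ near each $x_j$;
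\item[(iii)] at most one point of $S$ is strong.
\end{enumerate}
Here $x_j$ is \emph{weak} if $1/a$ is integrable near $x_j$, and \emph{strong} otherwise. Two strong points would isolate the part of the string between them, so (iii) only removes a trivial case. For explicit formulas, and for nothing else, we use one more property of a point $x_j$:
\begin{enumerate}
\item[(iv)] the total variation of $(x-x_j)a'(x)/a(x)$ on $\{r\le|x-x_j|\le2r\}$ stays bounded as $r\searrow0$.
\end{enumerate}
A model coefficient satisfying (i)--(iv), with $S=\{1\}$, is
\begin{equation}
\label{model}
a(x)=\begin{cases}(1-x)^{\mu_1},&c\le x\le1,\\ (x-1)^{\mu_2},&1<x\le d,\end{cases}
\qquad \mu_1,\mu_2\in(0,2).
\end{equation}

Given a nonempty set $\Gamma\subset\{c,d\}$ of controlled ends, we consider the system
\begin{gather}
\label{sys1}
y_{tt}-(a(x)y_x)_x=0\quad\text{in }(0,T)\times\Omega,\\
\label{sys2}
y(t,c)=f_c(t),\quad y(t,d)=f_d(t),\qquad y(0)=y_0,\quad y_t(0)=y_1,
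\end{gather}
where $f_\gamma\in L^2(0,T)$ for $\gamma\in\Gamma$ and $f_\gamma=0$ for $\gamma\notin\Gamma$. The travel times
\[
\ell(x,x')=\Big|\int_x^{x'}\frac{ds}{\sqrt{a(s)}}\Big|,\qquad L=\ell(c,d)
\]
are finite by (ii). For $N=1$ we write $L_1=\ell(c,x_1)$ and $L_2=\ell(x_1,d)$.

Degeneration at an endpoint was studied by Gueye \cite{Gueye} and by Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}. Our starting point is the work of Kogut, Kupenko and Leugering \cite{KKL} on one interior point. For a subclass of the coefficients (i)--(ii), subject to a global bound on $a'/a$, they prove controllability from both ends in every time larger than an explicit multiplier time $T_a$ \cite[Theorem~5.5]{KKL}. Their result on one control \cite[Theorem~5.6]{KKL} takes the corresponding observability inequality as a hypothesis. An explicit sufficient time for a variable coefficient extension is given in \cite{AST}. For a symmetric power coefficient, Bai and Chai \cite{BaiChai} showed by spectral analysis that one control suffices in the weak case and fails in the strong case; the parabolic counterpart is in \cite{CFM}. Junctions with two different power exponents appear in \cite{SunZhang}, where a polynomial decay rate is proved, and in \cite{HYZ}, which treats a wave--heat system. Losses of regularity in control problems are known for strings with point masses \cite{HZ,AE} and with rough nondegenerate coefficients \cite{CZ,FZ}.

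Our purpose is to show that controllability is not governed by the distinction between weak and strong points. To each $x_j$ we attach its \emph{opacity} $\omega_j(\lambda)\ge1$. This is the norm of the transfer matrix across $x_j$ at frequency $\lambda$ if $x_j$ is weak, and $+\infty$ if $x_j$ is strong (Definition~\ref{DefOp}). The point is \emph{transparent} if $\omega_j$ is bounded, and \emph{opaque} otherwise. For $N=1$ and every coefficient satisfying (i)--(ii), the infimum of the times of exact controllability is as follows (Theorem~\ref{ThOne}).
\begin{center}
\medskip
\begin{tabular}{l|c|c}
 & two controls & one control\\ \hline
transparent point & $L_1+L_2$ & $2(L_1+L_2)$\\
opaque point & $2\max\{L_1,L_2\}$ & $+\infty$
\end{tabular}
\medskip
\end{center}
In the first row the infimum is attained. We do not decide whether the value $2\max\{L_1,L_2\}$ is attained. Under (iv), the point $x_j$ is transparent if and only if
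\begin{equation}
\label{doubling}
\int_{x_j-r}^{x_j+r}\frac{dx}{a(x)}\le\frac{Cr}{\max\{a(x_j-r),a(x_j+r)\}}\quad\text{for all small }r>0
\end{equation}
(Theorem~\ref{ThExpl}). This is a doubling condition: it compares the mass of an interval for the measure $dx/a$ with the mass of each of its outer quarters. For \eqref{model} it means $\mu_1=\mu_2<1$. Thus an arbitrarily small mismatch of two weak exponents destroys one-sided controllability and, if $L_1\ne L_2$, makes the minimal time with two controls jump. For $\mu_1,\mu_2<1$, one control handles all data with $s$ additional derivatives, in the scale of the elliptic operator, if and only if
\begin{equation}
\label{sigma}
s\ge\sigma:=\Big|\frac1{2-\mu_1}-\frac1{2-\mu_2}\Big|.
\end{equation}
These statements follow from Theorem~\ref{ThMain}, which gives the minimal time under (i)--(iii) for every $N$, every $\Gamma$ and every temperate spectral weight on the data.

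We use several known ideas: the multiplier of \cite{ACL,KKL}, applied here only near $S$; sidewise propagation \cite{Zuazua}; temperate weights \cite{Horm}; and the duality between control and observation \cite{Lions,Douglas}. Condition \eqref{doubling} is akin to the Muckenhoupt condition that Bessonov \cite{Bessonov} found to be necessary for a diagonal canonical system to have a Paley--Wiener sampling spectral measure; in that setting it is not sufficient \cite{BR}. The main new step is the proof that (ii) alone makes the opacity of a weak point a temperate weight. This lets us carry Cauchy data through the point with exactly the loss $\omega_j$ and an arbitrarily small loss of time.

Section~\ref{Sec2} collects elementary estimates and defines the energy space. Section~\ref{Sec3} treats the homogeneous problem. The opacity is studied in Section~\ref{Sec4}, the observability inequalities are proved in Section~\ref{Sec5}, and the controllability theorems in Section~\ref{Sec6}.

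\section{Preliminaries}
\label{Sec2}

Functions are complex valued, and $\widehat\varphi(\lambda)=\int e^{-i\lambda t}\varphi(t)\,dt$. Constants $C$ and exponents $n_0$ may change from line to line, but do not depend on the frequency, the scale or the solution. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$.

When working near a single point of $S$, we translate it to $0$ and put
\[
m(x)=\frac{xa'(x)}{a(x)},\qquad \theta(x)=\frac{|x|}{\sqrt{a(x)}}.
\]
Since $|m|\le\mu$, we have near $0$
\begin{equation}
\label{power}
\Big(\frac{x}{x'}\Big)^{\mu}\le\frac{a(x)}{a(x')}\le\Big(\frac{x'}{x}\Big)^{\mu}\ \text{ if }0<\frac{x}{x'}\le1,
\qquad 1-\frac\mu2\le\frac{x\theta'(x)}{\theta(x)}\le2 .
\end{equation}
So $\theta$ tends to $0$ at $0$ and increases strictly with $|x|$ on each side. We fix a small $h_0\le(2-\mu)/8$ and, for $0<h\le h_0$, denote by $x_-(h)<0<x_+(h)$ the two roots of $\theta(x)=h$ near $0$. We take $h_0$ so small that the intervals $[x_-(h_0),x_+(h_0)]$ of the different points are disjoint, lie in $\Omega$, and lie in the region where (ii) holds, as well as (iv) when it is assumed.

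\begin{proposition}
For $0\ne x\in[x_-(h_0),x_+(h_0)]$ and $0<h'\le h\le h_0$,
\begin{gather}
\label{ints}
\ell(0,x)\le C\theta(x),\qquad \int_0^x\frac{s\,ds}{a(s)}\le C\theta(x)^2,\qquad
\Big|\int_{x/2}^x\frac{ds}{a(s)}\Big|\asymp\frac{|x|}{a(x)},\\
\label{scales}
1\le x_\pm(h)/x_\pm(h')\le(h/h')^{2/(2-\mu)}.
\end{gather}
At a weak point, multiplying $x$ by a positive factor $\asymp1$ changes $a(x)$ and $\int_0^xds/a$ by factors $\asymp1$.
\end{proposition}
\begin{proof}
Inserting the first part of \eqref{power} into the integrals gives \eqref{ints}, and integrating the second part gives \eqref{scales}. In the last assertion the integral changes by $O(|x|/a(x))$, while both of its values are at least $C^{-1}|x|/a(x)$ in modulus.
\end{proof}

Let $V$ consist of the functions $u$ that are locally absolutely continuous on $\overline\Omega$ with the strong point (if any) removed, vanish at $c$ and $d$, and have finite norm $\|u\|_V=(\int_\Omega a|u'|^2dx)^{1/2}$.

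\begin{lemma}
\label{LemV}
There is a function $g\in L^1(\Omega)$, finite on $\Omega_0$, such that
\begin{equation}
\label{point}
|u(x)|^2\le g(x)\|u\|_V^2,\qquad u\in V,\ x\in\Omega_0.
\end{equation}
The Hilbert space $V$ is compactly embedded in $L^2(\Omega)$, and $C_c^\infty(\Omega)$ is dense in $V$.
\end{lemma}
\begin{proof}
Take $g(x)=\int_x^dds/a$ to the right of the strong point and $g(x)=\int_c^xds/a$ otherwise. Then \eqref{point} is the Cauchy--Schwarz inequality, and $g\in L^1$ by Fubini's theorem and \eqref{ints}. Completeness follows. A bounded sequence in $V$ has a subsequence converging pointwise on $\Omega_0$, and hence in $L^2$ by \eqref{point}. If $u$ is orthogonal to $C_c^\infty(\Omega)$ in $V$, then $au'$ is constant. The constant is zero, because $a|u'|^2$ is integrable if there is a strong point, and because $\int_\Omega u'=0$ if there is none. Thus $u=0$.
\end{proof}

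For $N=1$, therefore, $V$ is the space $H^1_{a,0}(\Omega)$ of \cite{KKL}. It contains the space $W^1_{a,0}(\Omega)$ of that paper, so there is no intermediate space to choose.

A \emph{temperate weight} is an even continuous function $\rho:\R\to[1,\infty)$ such that $\rho(\lambda')\le C(1+|\lambda-\lambda'|)^{n_0}\rho(\lambda)$. Products of temperate weights are temperate. The definition gives, for every continuous rapidly decreasing $f\not\equiv0$,
\begin{equation}
\label{conv}
\int_\R|f(\lambda-\xi)|\,\frac{d\xi}{\rho(\xi)}\asymp\frac1{\rho(\lambda)},\qquad\lambda\in\R .
\end{equation}

\begin{lemma}
\label{LemPW}
Let $F$ be an entire matrix function of exponential type at most $\tau$, polynomially bounded on $\R$, and let $D_t=-i\partial_t$. Then $F(D_t)$ is the convolution with a distribution supported in $[-\tau,\tau]$. If $\|F\|\le K$ on $\R$, then
\[
\|F(D_t)P\|_{L^2(-\varepsilon,\varepsilon)}\le K\|P\|_{L^2(-\varepsilon-\tau,\varepsilon+\tau)}\quad\text{for all smooth $P$ and all }\varepsilon>0 .
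\]
\end{lemma}
\begin{proof}
The Phragm\'en--Lindel\"of principle gives $\|F(z)\|\le C(1+|z|)^{n_0}e^{\tau|\Im z|}$, so the first assertion is the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Horm}. Consequently $F(D_t)P=F(D_t)(\chi P)$ on $(-\varepsilon,\varepsilon)$ for every cutoff $\chi$ equal to $1$ near $[-\varepsilon-\tau,\varepsilon+\tau]$. Apply Plancherel's theorem and shrink $\chi$.
\end{proof}

\section{On Well-Posedness of the Homogeneous Problem}
\label{Sec3}

By Lemma~\ref{LemV}, the form $\|u\|_V^2$ defines a positive self-adjoint operator with compact inverse,
\[
Au=-(au')',\qquad D(A)=\{u\in V:\ au'\in H^1(\Omega)\}.
\]
At a weak point $u$ and $au'$ are continuous. At a strong point $V$ and $L^2(\Omega)$ split into orthogonal sums of a left and a right part, and so does $A$. In all cases
\begin{equation}
\label{trans}
au'\overline\varphi\ \text{ is absolutely continuous on }\overline\Omega\quad\text{for }u\in D(A),\ \varphi\in V.
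\end{equation}
Indeed, this function vanishes at $c$ and $d$, and off the strong point it has the derivative $au'\overline\varphi'-(Au)\overline\varphi\in L^1(\Omega)$, whose integral is zero. So it has no jump.

Let $(\phi_n)_{n\ge1}$ be a real orthonormal basis with $A\phi_n=\lambda_n^2\phi_n$, $\lambda_n>0$, and put $\lambda_{-n}=-\lambda_n$. We describe a solution of $w_{tt}+Aw=0$ with data in $V\times L^2(\Omega)$ by
\[
U=(v,p)=(w_t,aw_x),\qquad \E=|v|^2+\frac{|p|^2}{a},\qquad \|U\|^2=\int_\Omega\E\,dx,
\]
and call $U$ a \emph{free solution}. It satisfies $v_t=p_x$, $p_t=av_x$, and
\begin{equation}
\label{series}
U(t)=\sum_{n\ne0}u_ne^{i\lambda_nt}\Psi_n,\qquad
\Psi_n=\frac1{\sqrt2}\Big(\phi_{|n|},\frac{a\phi_{|n|}'}{i\lambda_n}\Big),\qquad \|U\|^2=\sum_{n\neq0}|u_n|^2 .
\end{equation}
For a temperate weight $\rho$ we use the weaker norm
\[
\|U\|_\rho^2=\sum_{n\ne0}\rho(\lambda_n)^{-2}|u_n|^2 ,
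\]
which is invariant under translation and reversal of time. Finite sums \eqref{series} are dense, and they satisfy
\begin{equation}
\label{ident}
\E_t=2(\Re v\overline p)_x,\qquad
\E_x=\frac2a(\Re v\overline p)_t-\frac{a'}{a}\frac{|p|^2}{a},\qquad 2|v\overline p|\le\sqrt a\,\E .
\end{equation}

\begin{lemma}
\label{LemFree}
Let $U$ be a free solution and $\gamma\in\{c,d\}$. Then $\|p(\cdot,\gamma)\|_{L^2(t_0,t_0+1)}\le C\|U\|$ for all $t_0$. If $U(0)$ is supported in a closed interval $J\subset\Omega$, then $U(t,x)=0$ for $|t|<\ell(x,J)$, and $p(t,\gamma)=0$ for $|t|<\ell(\gamma,J)$.
\end{lemma}
\begin{proof}
Let $U$ be a finite sum. Multiply the second identity in \eqref{ident} by a cutoff $\chi(x)$ with $\chi(\gamma)=1$ and arbitrarily small support. Integration gives, for $t_0<t_1\le t_0+1$,
\[
\int_{t_0}^{t_1}|p(t,\gamma)|^2dt\le C_\chi\sup_{t_0\le t\le t_1}\int_{\operatorname{supp}\chi}\E\,dx .
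\]
Next let $\psi=\Phi(\ell(x,J)-t)$, where $\Phi$ is smooth, nondecreasing, and zero exactly on $(-\infty,0]$. By \eqref{trans} and \eqref{ident},
\[
\frac{d}{dt}\int_\Omega\psi\E\,dx\le\int_\Omega(\psi_t+\sqrt a\,|\psi_x|)\E\,dx\le0 .
\]
The first estimate and the monotonicity of $\int\psi\E\,dx$ pass to all free solutions by density. Together with time reversal they prove the lemma.
\end{proof}

\section{On Transmission Through a Degeneration Point}
\label{Sec4}

Solutions proportional to $e^{izt}$, $z=\lambda+i\eta$, satisfy
\begin{equation}
\label{ode}
v'=iz\,p/a,\qquad p'=iz\,v,
\end{equation}
and therefore
\begin{equation}
\label{odeid}
(\Re v\overline p)'=-\eta\E,\quad
(\Im v\overline p)'=\lambda\Big(\frac{|p|^2}{a}-|v|^2\Big),\quad
\E'=-\frac{4\eta}{a}\Re v\overline p-\frac{a'}a\frac{|p|^2}a .
\end{equation}
If $1/a$ is integrable between $x'$ and $x$, let $M(x,x';z)$ be the matrix that takes the value of a solution of \eqref{ode} at $x'$ to its value at $x$. It is entire in $z$ and has determinant $1$. We use the operator norm, for which every $2\times2$ matrix of determinant $1$ satisfies $\|M^{-1}\|=\|M\|\ge1$. The next lemma is the easy half of the Krein--de~Branges formula for the type (see \cite[\S3.2]{Bessonov}).

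\begin{lemma}
\label{LemType}
The exponential type of $M(x,x';\cdot)$ is at most $\ell(x,x')$.
\end{lemma}
\begin{proof}
Let $b>0$ be smooth with $\sqrt a\le b\le\sqrt a+\varepsilon$, and let $H=b|v|^2+|p|^2/b$. Then $|H'|\le(|b'|/b+|z|(b/a+1/b))H$. So the type is at most $\frac12\int(b/a+1/b)\le\ell(x,x')+\frac\varepsilon2\int1/a$, the integrals being taken between $x'$ and $x$. Let $\varepsilon\to0$.
\end{proof}

Off $S$ we put $\Delta=\operatorname{diag}(a^{1/4},a^{-1/4})$ and $Y=\Delta(v,p)^\top$. Then $|Y|^2=\sqrt a\,\E$ and
\begin{equation}
\label{dirac}
Y'=\Big(\frac{a'}{4a}\sigma_3+\frac{iz}{\sqrt a}\sigma_1\Big)Y,\qquad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{equation}
The transfer matrix for $Y$ is $Z(x,x';z)=\Delta(x)M(x,x';z)\Delta(x')^{-1}$. Replacing $z$ by $-z$ conjugates it by $\sigma_3$. If no point of $S$ lies between $x'$ and $x$, Gronwall's lemma for $|Y|^2$ gives
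\begin{equation}
\label{gron}
\|Z(x,x';z)\|\le\exp\Big(\frac14\Big|\int_{x'}^x\frac{|a'|}{a}\,ds\Big|+|\eta|\,\ell(x,x')\Big).
\end{equation}
In particular, by (ii) and \eqref{scales},
\begin{equation}
\label{gron2}
\|Z(x,x';z)\|\le C(h/h')^{n_0}\quad\text{if }|\eta|\le1,\ \ x,x'\in[x_+(h'),x_+(h)],
\end{equation}
and the same holds on the left side. At a weak point we write
\[
Z_h(z)=Z(x_+(h),x_-(h);z).
\]

\begin{definition}
\label{DefOp}
The opacity of a weak point $x_j$ is $\omega_j(\lambda)=\|Z_{h_0}(\lambda)\|$, $\lambda\in\R$. The opacity of a strong point is $\omega_j\equiv+\infty$. The point is transparent if $\omega_j$ is bounded, and opaque otherwise. For $\gamma\in\{c,d\}$ and $x\in\Omega_0$, $\omega_{\gamma,x}$ is the product of the opacities of the points lying between $\gamma$ and $x$; an empty product equals $1$.
\end{definition}

By \eqref{gron}, another choice of $h_0$ changes $\omega_j$ by a factor $\asymp1$. We first compute the transfer matrix over a fraction of a wavelength.

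\begin{lemma}
\label{LemInner}
Consider a weak point. There is $\kappa\in(0,1]$ with the following property. Let $\lambda\ge1/h_0$, $k=\kappa/\lambda$, $x_\pm=x_\pm(k)$, $a_\pm=a(x_\pm)$ and $\zeta=(a_+/a_-)^{1/4}$. Then, for all complex $z$ with $|z|\le3\lambda$,
\begin{equation}
\label{fact}
Z_k(z)=B_+(z)\begin{pmatrix}\zeta&\nu(z)\\0&1/\zeta\end{pmatrix}B_-(z)^{-1},\qquad
|\nu(z)|\asymp|z|(a_+a_-)^{1/4}\int_{x_-}^{x_+}\frac{dx}a,
\end{equation}
where $B_\pm$ and $\nu$ are analytic, $\det B_\pm=1$ and $\|B_\pm\|\le C$. Moreover,
\begin{equation}
\label{poly}
\|M(x,x';z)\|\le C(1+|z|)^{n_0}\quad\text{if }|\Im z|\le1,\ \ x,x'\in[x_-(h_0),x_+(h_0)].
\end{equation}
\end{lemma}
\begin{proof}
The solution of \eqref{ode} equal to $(1,0)$ at $0$ satisfies
\[
v(x)=1-z^2\int_0^x\frac1{a(s)}\int_0^sv(s')\,ds'\,ds,\qquad p(x)=iz\int_0^xv(s)\,ds .
\]
By \eqref{ints}, the operator in the first equation has norm at most $C|z|^2k^2\le9C\kappa^2$ in $C([x_-,x_+])$. For small $\kappa$ we get, on this interval, $|v-1|\le1/4$, hence $\Re v^{-2}\ge1/2$ and $|p|\le2|z||x|$. Differentiation shows that
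\begin{equation}
\label{redord}
M(x,0;z)=\begin{pmatrix}v&0\\p&1/v\end{pmatrix}
\begin{pmatrix}1&iz\int_0^x(av^2)^{-1}ds\\0&1\end{pmatrix}.
\end{equation}
This gives \eqref{fact} with
\[
B_\pm=\begin{pmatrix}v&0\\p/\sqrt a&1/v\end{pmatrix}\bigg|_{x=x_\pm},\qquad
\nu=iz(a_+a_-)^{1/4}\int_{x_-}^{x_+}\frac{dx}{av^2},
\]
because $|p(x_\pm)|/\sqrt{a_\pm}\le2|z|k\le6$. To obtain \eqref{poly}, take $\lambda=|z|+1/h_0$. Then \eqref{redord} is $O(\lambda^2)$ on $[x_-,x_+]$. On the two remaining intervals, $Z$ and $\Delta^{\pm1}$ are bounded by a power of $\lambda$, by \eqref{gron2}, \eqref{power} and \eqref{scales}.
\end{proof}

\begin{proposition}
\label{PropTemp}
At a weak point,
\begin{equation}
\label{temp}
\|Z_{h_0}(z')\|\le C(1+|z-z'|)^{n_0}\|Z_{h_0}(z)\|\quad\text{if }|\Im z|,|\Im z'|\le1 .
\end{equation}
In particular, $\omega_j$ is a temperate weight and $\|Z_{h_0}(\lambda-i)\|\asymp\omega_j(\lambda)$.
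\end{proposition}
\begin{proof}
The main point is the inequality
\begin{equation}
\label{logder}
\|\partial_zZ_h(z)\|\le Ch\|Z_h(z)\|\quad\text{if }h\le h_0,\ |\Im z|\le1,\ |\Re z|\ge1/h .
\end{equation}
By symmetry we may assume $\lambda=\Re z>0$. Put $k=\kappa/\lambda$, which is kept fixed when we differentiate, and write
\[
Z_h=Z_+Z_kZ_-,\qquad Z_+=Z(x_+(h),x_+(k);z),\quad Z_-=Z(x_-(k),x_-(h);z).
\]
The product may be much smaller than the product of the norms. We therefore express each derivative as a left or right multiple of $Z_h$.

\emph{The outer factors.} For a solution of \eqref{ode} let $G=x\E+\frac{\mu}{2\lambda}\Im v\overline p$. On $(0,x_+(h)]$, by \eqref{odeid} and the choice of $h_0$,
\[
G'=\Big(1-\frac\mu2\Big)|v|^2+\Big(1+\frac\mu2-m\Big)\frac{|p|^2}a-\frac{4\eta x}{a}\Re v\overline p
\ge\Big(1-\frac\mu2-2\theta\Big)\E\ge\frac{2-\mu}{4}\,\E .
\]
Also $|G-\theta|Y|^2|\le|Y|^2/(2\lambda)$. Thus $G\ge|Y|^2/(2\lambda)$ at $x_+(1/\lambda)$, and $G\le\frac32h|Y|^2$ at $x_+(h)$. On $[x_+(k),x_+(1/\lambda)]$ the travel time is $O(1/\lambda)$, and $|Y|$ varies by a bounded factor by \eqref{gron2}. Integrating $G'$ from $x_+(1/\lambda)$ to $x_+(h)$, we conclude that
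\[
\frac1\lambda|Y(x_+(k))|^2+\int_{x_+(k)}^{x_+(h)}|Y|^2\frac{dx}{\sqrt a}\le Ch\,|Y(x_+(h))|^2 .
\]
Applied to a basis of solutions, this gives
\begin{equation}
\label{outer}
\|Z_+\|^2\le C\lambda h,\qquad \int_{x_+(k)}^{x_+(h)}\|Z(x,x_+(h);z)\|^2\frac{dx}{\sqrt a}\le Ch .
\end{equation}
By Duhamel's formula for \eqref{dirac}, $\partial_zZ_+=X_+Z_+$, where
\[
X_+=\int_{x_+(k)}^{x_+(h)}Z(x,x_+(h);z)^{-1}\,i\sigma_1\,Z(x,x_+(h);z)\,\frac{dx}{\sqrt a},\qquad\|X_+\|\le Ch .
\]
The reflection $(x,v,p)\mapsto(-x,v,-p)$ gives the analogue of \eqref{outer} on the left. Hence $\|Z_-\|^2\le C\lambda h$ and $\partial_zZ_-=Z_-X_-$ with $\|X_-\|\le Ch$.

\emph{The inner factor.} Since $\lambda\le|z|\le2\lambda$, Cauchy's estimate and Lemma~\ref{LemInner} give $\|B_\pm'(z)\|+|\nu'(z)/\nu(z)|\le C/\lambda$. The triangular matrix $F$ in \eqref{fact} satisfies
\[
F'=\frac{\nu'}{2\nu}(\sigma_3F-F\sigma_3).
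\]
Therefore $\partial_zZ_k=P_+Z_k+Z_kP_-$ with $\|P_\pm\|\le C/\lambda$. Altogether,
\[
\partial_zZ_h=(X_++Z_+P_+Z_+^{-1})Z_h+Z_h(X_-+Z_-^{-1}P_-Z_-).
\]
Both brackets are $O(h)$, which proves \eqref{logder}.

\emph{Proof of \eqref{temp}.} Put $\Lambda=|z-z'|+1/h_0$ and $h=1/\Lambda$. If $|\Re z|\ge2\Lambda$, then \eqref{logder} holds on the segment $[z,z']$, whose length is at most $1/h$. So $\|Z_h(z')\|\le C\|Z_h(z)\|$. By \eqref{gron2}, passing between $Z_h$ and $Z_{h_0}$ costs at most a power of $\Lambda$. If $|\Re z|<2\Lambda$, then $|z'|\le4\Lambda$, and \eqref{temp} follows from \eqref{poly} and $\|Z_{h_0}(z)\|\ge1$.
\end{proof}

At real frequencies the effects of several points may cancel. The next result shows that they cannot do so off the real axis. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^2$, and let
\[
K_r=\{x\in\Omega:\ \operatorname{dist}(x,S)\ge r\},\qquad r>0.
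\]

\begin{proposition}
\label{PropProd}
Let $\gamma\in\{c,d\}$ and $x\in K_r$, with no strong point between them. Then, for all $\lambda\in\R$,
\begin{equation}
\label{prod}
\|M(x,\gamma;\lambda)\|\le C_r\,\omega_{\gamma,x}(\lambda),\qquad
|M(x,\gamma;\lambda-i)\mathbf e_2|\ge C_r^{-1}\omega_{\gamma,x}(\lambda).
\end{equation}
\end{proposition}
\begin{proof}
The first estimate follows from \eqref{gron}. In the second we may assume $\gamma=c$, by reflection. Let $z=\lambda-i$, $\Psi=M(\cdot,c;z)\mathbf e_2$ and $Q(v,p)=\Re v\overline p$. By \eqref{odeid}, $Q'=\E$ along every solution, so $Q(\Psi)\ge0$. In view of \eqref{gron}, it suffices to show that $|\Psi(\beta)|\ge C^{-1}\omega_j(\lambda)|\Psi(\alpha)|$ for the interval $[\alpha,\beta]=[x_-(h_0),x_+(h_0)]$ of each point $x_j<x$.

Let $\Phi_l$, $l=1,2$, be the solution with $\Phi_l(\beta)=\mathbf e_l$. Using \eqref{gron} near $\alpha$, we find
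\[
Q(\Phi_l(\alpha))=-\int_\alpha^\beta\E\,dx\le-\delta|\Phi_l(\alpha)|^2
\]
with $\delta>0$ independent of $\lambda$. The sets of unit vectors with $Q\ge0$ and with $Q\le-\delta$ are compact, and no vector of one is proportional to a vector of the other. Since the determinant of two solutions is constant,
\[
C^{-1}|\Psi(\alpha)||\Phi_l(\alpha)|\le|\det(\Psi(\alpha),\Phi_l(\alpha))|=|\det(\Psi(\beta),\mathbf e_l)|\le|\Psi(\beta)| .
\]
Finally, $\max_l|\Phi_l(\alpha)|\asymp\|Z_{h_0}(z)\|\asymp\omega_j(\lambda)$ by Proposition~\ref{PropTemp}.
\end{proof}

Under (iv) the opacity can be read off from the coefficient.

\begin{theorem}
\label{ThExpl}
Let $a$ satisfy {\rm(i)--(iii)}, and let {\rm(iv)} hold at $x_j$. Then $x_j$ is transparent if and only if \eqref{doubling} holds. If $x_j$ is weak, then for large $\lambda$
\begin{equation}
\label{expl}
\omega_j(\lambda)\asymp\lambda^2\sqrt{r_+r_-}\int_{x_j-r_-}^{x_j+r_+}\frac{dx}{a},
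\end{equation}
where $r_\pm$ are the small positive roots of $a(x_j\pm r_\pm)=\lambda^2r_\pm^2$.
\end{theorem}
\begin{proof}
A strong point is opaque and violates \eqref{doubling}, so let $x_j=0$ be weak. Note that $r_\pm=|x_\pm(1/\lambda)|$. We first show that
\begin{equation}
\label{wkb}
\|Z(x_\pm(h_0),x_\pm(1/\lambda);\lambda)\|\le C .
\end{equation}
On $[r_+,x_+(h_0)]$, equation \eqref{dirac} reads $\sqrt a\,Y'=(q\sigma_3+i\lambda\sigma_1)Y$ with $q=m/(4\theta)$, and $|q|\le\lambda/2$. By (iv), the variation of $q$ on $[r,2r]$ is at most $C/\theta(r)$. As $\theta(2r)\ge2^{1-\mu/2}\theta(r)$, its total variation is at most $C\lambda$. Mollifying $q$ in this equation preserves both bounds, and the transfer matrices converge, so we may take $q$ smooth. The function
\[
H=|Y|^2+\frac{2q}\lambda\Im(Y_1\overline Y_2)
\]
lies between $\frac12|Y|^2$ and $\frac32|Y|^2$, and $H'=\frac{2q'}\lambda\Im(Y_1\overline Y_2)$. Thus $|H'|\le2|q'|H/\lambda$, which gives \eqref{wkb} on the right. The left side is symmetric.

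By \eqref{wkb}, \eqref{gron2} and Lemma~\ref{LemInner},
\[
\omega_j(\lambda)\asymp\|Z_{\kappa/\lambda}(\lambda)\|\asymp\zeta+1/\zeta+|\nu(\lambda)|.
\]
In the notation of that lemma, \eqref{ints} gives $\lambda\int_{x_-}^{x_+}dx/a\ge C^{-1}(a_+^{-1/2}+a_-^{-1/2})$. Hence $\zeta+1/\zeta\le C|\nu(\lambda)|$ and $\omega_j(\lambda)\asymp|\nu(\lambda)|$. By \eqref{scales}, $|x_\pm|\asymp r_\pm$, so we may replace $x_\pm$ by $\pm r_\pm$ in the estimate \eqref{fact} for $\nu$. This yields \eqref{expl}.

If $\omega_j$ is bounded, then $r_+\asymp r_-$, because by \eqref{ints} the right side of \eqref{expl} is at least $C^{-1}(\sqrt{r_+/r_-}+\sqrt{r_-/r_+})$. If \eqref{doubling} holds, then $a(r)\asymp a(-r)$ by \eqref{ints}. So $\theta(-r_+)\asymp\theta(r_+)=\theta(-r_-)$, and again $r_+\asymp r_-$, by \eqref{scales}. In either case, with $r=r_+$, we have $a(\pm r)\asymp\lambda^2r^2$, and \eqref{expl} becomes
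\[
\omega_j(\lambda)\asymp\frac{\max\{a(r),a(-r)\}}{r}\int_{-r}^r\frac{dx}a .
\]
Since $r_+$ takes all small positive values, each of the two conditions implies the other.
\end{proof}

\begin{example}
\label{ExPower}\rm
For \eqref{model} with $\mu_1,\mu_2<1$ we have $r_-=\lambda^{-2/(2-\mu_1)}$ and $r_+=\lambda^{-2/(2-\mu_2)}$, and the integral in \eqref{expl} is $\asymp\lambda^{-2}(r_+^{-1}+r_-^{-1})$. Hence $\omega_1(\lambda)\asymp(1+|\lambda|)^\sigma$ with $\sigma$ as in \eqref{sigma}. If $a=|x|\log^2|x|$ near $x_j=0$, then \eqref{expl} gives $\omega_j(\lambda)\asymp\log(e+|\lambda|)$. So even a symmetric weak point can be opaque.
\end{example}

\begin{example}
\label{ExRes}\rm
Assumption (iv) cannot be dropped from Theorem~\ref{ThExpl}. We construct an opaque point at $0$ with $a(x)/|x|^{1/2}\to1$ and $xa'/a\to1/2$, for which \eqref{doubling} clearly holds. The mechanism is a resonance of Wigner--von Neumann type, arranged in blocks as in \cite{CZ}.

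Let $a_0=|x|^{1/2}$, $s(x)=\int_0^xa_0^{-1/2}$ and $a=a_0\exp(\sum_{n\ge1}b_n)$. Here $b_n\in C_c^\infty(\alpha_n,\beta_n)$ satisfies $|b_n|+|xb_n'|\le1/n$, and the disjoint intervals $[\alpha_n,\beta_n]\subset(0,x_+(h_0))$ decrease to $0$. Then (ii) holds with $\mu=3/2$. Suppose that $\beta_n$ and the earlier blocks are chosen, and let $C_n$ be the bound \eqref{gron} for real $z$ on $[\beta_n,x_+(h_0)]$. Choose $\alpha_n<\beta_n/2$ and $\varphi\in C_c^\infty(\alpha_n,\beta_n)$ with $0\le\varphi\le1/(3nx)$ and $\exp(\frac14\int\varphi)>nC_n$. Put
\[
b_n=\xi^{-1}\sqrt{a_0}\,\varphi\sin(2\xi s),\qquad\text{so that}\quad b_n'=2\varphi\cos(2\xi s)+O(1/\xi).
\]
For $z=\xi$, the function $e^{-i\xi s\sigma_1}Y$ solves on $[\alpha_n,\beta_n]$ a linear system with the matrix
\[
\frac{a'}{4a}\sigma_3e^{2i\xi s\sigma_1}+i\xi\big(a^{-1/2}-a_0^{-1/2}\big)\sigma_1 .
\]
As $\xi\to\infty$, this matrix stays bounded and converges weakly to $\frac14\varphi\sigma_3$. By the Arzel\`a--Ascoli theorem the solutions converge uniformly, so $\|Z(\beta_n,\alpha_n;\xi)\|\to\exp(\frac14\int\varphi)$. Fix $\xi=\xi_n$ so large that this norm exceeds $nC_n$, that $|b_n|+|xb_n'|\le1/n$, and that $r_n:=\xi_n^{-4/3}<\alpha_n$. Then take $\beta_{n+1}<r_n$.

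For the resulting coefficient, $x_\pm(1/\xi_n)=\pm r_n$. Since $a\asymp a_0$, \eqref{fact} and \eqref{gron2} give $\|Z(r_n,-r_n;\xi_n)\|\le C$. On $[x_-(h_0),-r_n]$ and $[r_n,\alpha_n]$ we have $a=a_0$, so the proof of \eqref{wkb} applies there. Hence $\|Z(\alpha_n,x_-(h_0);\xi_n)\|\le C$, and
\[
nC_n\le\|Z(\beta_n,\alpha_n;\xi_n)\|\le CC_n\,\omega_j(\xi_n).
\]
Thus $\omega_j$ is unbounded.
\end{example}

\section{On Boundary Observability}
\label{Sec5}

Let $\rho$ be a temperate weight. We say that $\rho$-observability from $\Gamma$ holds in time $T>0$ if all free solutions satisfy
\begin{equation}
\label{obs}
\|U\|_\rho^2\le C\sum_{\gamma\in\Gamma}\int_{-T/2}^{T/2}|p(t,\gamma)|^2dt .
\end{equation}
By Lemma~\ref{LemFree} it is enough to check this for finite sums. The answer is expressed by the function
\begin{equation}
\label{W}
W_T(\lambda)=\max_{x\in\Omega_0}\ \min\big\{\omega_{\gamma,x}(\lambda):\ \gamma\in\Gamma,\ \ell(\gamma,x)\le T/2\big\},\qquad\min\emptyset=+\infty .
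\end{equation}
In words, each point is observed from the least obstructed end within its reach, and the worst point decides. Only finitely many different functions of $\lambda$ occur under the maximum.

We need three lemmas. The first says that energy does not stay near $S$; its proof localizes the multiplier argument of \cite{ACL,KKL}.

\begin{lemma}
\label{LemLocal}
For every $\varepsilon>0$ there are $r,C>0$ such that all finite sums \eqref{series} satisfy
\[
\|U\|^2\le C\,O_r(U),\qquad O_r(U):=\sup_{x\in K_r}\int_{-\varepsilon}^{\varepsilon}|U(t,x)|^2dt .
\]
\end{lemma}
\begin{proof}
Near $x_j=0$, \eqref{ident} and $(\Re p\overline w)_x=(\Re v\overline w)_t-|v|^2+|p|^2/a$ give
\[
\Big(x\E+\frac\mu2\Re p\overline w\Big)_x-\Re\Big(\frac{2x}av\overline p+\frac\mu2v\overline w\Big)_t
=\Big(1-\frac\mu2\Big)|v|^2+\Big(1+\frac\mu2-m\Big)\frac{|p|^2}a .
\]
The right side is at least $(1-\mu/2)\E$. Integrate over $|t|<\varepsilon$, $r'<|x|<r$. Since $\E$ is integrable, $r'\int_{-\varepsilon}^\varepsilon(\E(t,r')+\E(t,-r'))\,dt\to0$ along some sequence $r'\to0$. The terms with $p\overline w$ at $\pm r'$ cancel in the limit, by \eqref{trans}.

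By \eqref{point}, $|w|^2\le g\|U\|^2$. So the terms at $t=\pm\varepsilon$ are bounded by
\[
C\Big(\max_\pm\theta(\pm r)+\Big(\int_{-r}^rg\,dx\Big)^{1/2}\Big)\|U\|^2,
\]
and those at $x=\pm r$ by $C_r(O_r+O_r^{1/2}\|U\|)$. Summing over $j$ and adding the integral of $\E$ over $(-\varepsilon,\varepsilon)\times K_r$, we obtain
\[
2\varepsilon\|U\|^2\le\delta(r)\|U\|^2+C_r\big(O_r+O_r^{1/2}\|U\|\big),
\]
where $\delta(r)\to0$ as $r\to0$. It remains to choose $r$ with $\delta(r)\le\varepsilon$.
\end{proof}

The second lemma bounds the part of a wave that gets through to an end.

\begin{lemma}
\label{LemTunnel}
Let $J\subset\Omega_0$ be a closed interval, $x\in J$, $\gamma\in\{c,d\}$ and $T>0$. Let $U$ be a free solution with $U(0)$ supported in $J$. If a strong point lies between $x$ and $\gamma$, then $p(\cdot,\gamma)=0$. Otherwise
\[
\int_{-T}^T|p(t,\gamma)|^2dt\le C\|U\|^2_{\omega_{\gamma,x}},
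\]
with $C$ independent of $U$.
\end{lemma}
\begin{proof}
The first assertion follows from the splitting of $A$. For the second we may assume $\gamma=d$ and, by time reversal, consider only $t>0$. For $z=\lambda-i$ put
\[
\widehat U_\lambda=\int_0^\infty e^{-izt}U(t)\,dt=\sum_{n\ne0}\frac{u_n}{i(z-\lambda_n)}\Psi_n .
\]
The series converges in $V\times H^1(\Omega)$, and its sum solves \eqref{ode} outside $J$, because $U(0)$ vanishes there. By Lemma~\ref{LemFree}, $\widehat U_\lambda(d)=P(\lambda)\mathbf e_2$, where $P$ is the Fourier transform of $\mathbf 1_{t>0}\,e^{-t}p(t,d)$. Choose a nondegenerate closed interval $J'$ strictly to the right of $J$, in the same component of $\Omega_0$. On $J'$ we have $\widehat U_\lambda=P(\lambda)M(\cdot,d;z)\mathbf e_2$, so \eqref{prod} gives
\[
\omega_{d,x}(\lambda)|P(\lambda)|\le C\|\widehat U_\lambda\|_{L^2(J')} .
\]

By Lemma~\ref{LemFree}, $U(t)$ vanishes on $J'$ for $|t|<\ell(J,J')$. Let $\varphi$ be smooth, zero for $t\le0$, and equal to $e^{-t}$ for $t\ge\ell(J,J')$. It is a Schwartz function, and on $J'$
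\[
\widehat U_\lambda=\int_\R\varphi(t)e^{-i\lambda t}U(t)\,dt=\sum_{n\ne0}\widehat\varphi(\lambda-\lambda_n)u_n\Psi_n .
\]
Consequently
\[
|P(\lambda)|^2\le C\,\omega_{d,x}(\lambda)^{-2}\sum_{n\ne0}|\widehat\varphi(\lambda-\lambda_n)|^2|u_n|^2 .
\]
The weight $\omega_{d,x}^2$ is temperate by Proposition~\ref{PropTemp}. Integrating in $\lambda$ and using \eqref{conv} and Plancherel's theorem, we get $\int_0^\infty e^{-2t}|p(t,d)|^2dt\le C\|U\|^2_{\omega_{d,x}}$.
\end{proof}

The third lemma supplies wave packets.

\begin{lemma}
\label{LemPacket}
Let $J\subset\Omega_0$ be a nondegenerate closed interval. For all large $\lambda$ there are free solutions $U^\lambda$, with $U^\lambda(0)$ supported in $J$, such that $\|U^\lambda\|_\rho\asymp1/\rho(\lambda)$ for every temperate weight $\rho$. The constants depend on $\rho$ but not on $\lambda$.
\end{lemma}
\begin{proof}
Fix a real smooth $\chi\not\equiv0$ supported in the interior of $J$. By \eqref{gron}, there is a solution $(v,p)$ of \eqref{ode} with $z=\lambda$ and $\E\asymp1$ on $J$. The second identity in \eqref{odeid} gives $\int\chi^2(|p|^2/a-|v|^2)\,dx=O(1/\lambda)$, so $\|\chi v\|_{L^2}\asymp1$ for large $\lambda$. Moreover $\chi v\in D(A)$ and
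\[
(A-\lambda^2)(\chi v)=-(a\chi')'v-2i\lambda\chi'p=O(\lambda).
\]
Hence $f=\chi v/\|\chi v\|_{L^2}$ satisfies $\|(A^{1/2}-\lambda)f\|_{L^2}\le C$. Let $U$ be the free solution with $w(0)=0$ and $w_t(0)=f$. Its coefficients are $u_{\pm n}=(f,\phi_n)/\sqrt2$. So, for some $R$ independent of $\lambda$,
\[
\sum_{n\ne0}|u_n|^2=1,\qquad\sum_{|\lambda_n-\lambda|\le R}|u_n|^2\ge\frac14 .
\]
Take a smooth $\varphi\ge0$ with $\int\varphi=1$, supported in $|t|\le\min\{1/R,\ell(\operatorname{supp}\chi,\partial J)\}$, and put
\[
U^\lambda(t)=\int\varphi(\tau)e^{-i\lambda\tau}U(t+\tau)\,d\tau .
\]
By Lemma~\ref{LemFree}, $U^\lambda(0)$ is supported in $J$. Its coefficients are $\widehat\varphi(\lambda-\lambda_n)u_n$. The function $\widehat\varphi$ decreases rapidly, which gives the upper bound for $\|U^\lambda\|_\rho$. It satisfies $|\widehat\varphi|\ge\cos1$ on $[-R,R]$, which gives the lower bound.
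\end{proof}

\begin{theorem}
\label{ThObs}
Let $a$ satisfy {\rm(i)--(iii)}, let $\rho$ be a temperate weight, and let $T>0$.
\begin{enumerate}
\item[\rm(a)] If $W_T/\rho$ is bounded, then $\rho$-observability from $\Gamma$ holds in every time $T'>T$.
\item[\rm(b)] If $\rho$-observability from $\Gamma$ holds in time $T$, then $W_T/\rho$ is bounded.
\item[\rm(c)] If all points are transparent, then \eqref{obs} holds with $\rho=1$ and the constant $C=\sup_{\lambda\in\R}\|M(d,c;\lambda)\|^2$, for $T=L$ if $\Gamma=\{c,d\}$ and for $T=2L$ if $\Gamma$ is one end.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $T'=T+4\varepsilon$. Take $0\ne\varphi\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\widehat\varphi\ge0$ on $\R$, and put $F=\rho^{-1}*\widehat\varphi$. By \eqref{conv}, $F\asymp1/\rho$ on $\R$. For a finite sum $U$, let $\widetilde U$ be the finite sum with coefficients $F(\lambda_n)u_n$. By Lemma~\ref{LemLocal},
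\begin{equation}
\label{step}
\|U\|_\rho^2\le C\|\widetilde U\|^2\le C\,O_r(\widetilde U).
\end{equation}

Fix $x\in K_r$. Let $\Gamma_x$ be the set of $\gamma\in\Gamma$ such that $\ell(\gamma,x)\le T/2$ and no strong point lies between $\gamma$ and $x$. By hypothesis, $\R$ is a disjoint union of measurable sets $E_\gamma$, $\gamma\in\Gamma_x$, with $\omega_{\gamma,x}\le C\rho$ on $E_\gamma$. Then
\[
F=\sum_{\gamma\in\Gamma_x}F_\gamma,\qquad F_\gamma(z)=\int_{E_\gamma}\widehat\varphi(z-\xi)\,\frac{d\xi}{\rho(\xi)} .
\]
Each $F_\gamma$ is entire of type at most $\varepsilon$. Since $\omega_{\gamma,x}$ is temperate, \eqref{conv} gives $0\le F_\gamma\le C/\omega_{\gamma,x}$ on $\R$. By \eqref{prod} and Lemma~\ref{LemType}, the function
\[
G_\gamma(z)=F_\gamma(z)M(x,\gamma;z)
\]
is bounded on $\R$ and has type at most $T/2+\varepsilon$. The bound is uniform in $x\in K_r$, because only finitely many weights $\omega_{\gamma,x}$ occur. From $\Psi_n(x)=M(x,\gamma;\lambda_n)\Psi_n(\gamma)$ we obtain
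\[
\widetilde U(\cdot,x)=\sum_{\gamma\in\Gamma_x}G_\gamma(D_t)\,U(\cdot,\gamma),\qquad U(\cdot,\gamma)=p(\cdot,\gamma)\mathbf e_2 .
\]
Lemma~\ref{LemPW} now gives $O_r(\widetilde U)\le C\sum_{\gamma\in\Gamma}\int_{-T'/2}^{T'/2}|p(t,\gamma)|^2dt$. Together with \eqref{step}, this proves (a).

(b) Fix $x\in\Omega_0$ and define $\Gamma_x$ as above. Choose a closed interval $J\subset\Omega_0$ around $x$ so small that $\ell(\gamma,J)>T/2$ whenever $\ell(\gamma,x)>T/2$. Apply \eqref{obs} to the packets $U^\lambda$ of Lemma~\ref{LemPacket}. By Lemmas~\ref{LemFree} and \ref{LemTunnel}, the ends outside $\Gamma_x$ contribute nothing, and for large $\lambda$
\[
\rho(\lambda)^{-2}\le C\|U^\lambda\|_\rho^2\le C\sum_{\gamma\in\Gamma_x}\|U^\lambda\|^2_{\omega_{\gamma,x}}
\le C\sum_{\gamma\in\Gamma_x}\omega_{\gamma,x}(\lambda)^{-2}.
\]
Thus $\Gamma_x\ne\emptyset$ and $\min_{\gamma\in\Gamma_x}\omega_{\gamma,x}\le C\rho$ for large $\lambda$. By evenness and continuity this holds on $\R$. Since only finitely many such minima occur as $x$ varies, $W_T\le C\rho$.

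(c) The number $K=\sup_\R\|M(d,c;\cdot)\|$ is finite by \eqref{gron}. Let $U$ be a finite sum, $x_0\in\overline\Omega$ and $\tau=\ell(x_0,d)$. For a real $\chi\in C_c^\infty(\R)$ equal to $1$ near $[-\tau,\tau]$, put
\[
(\widetilde v,\widetilde p)(\cdot,x)=M(x,d;D_t)\big(\chi\,U(\cdot,d)\big),\qquad x\in\overline\Omega .
\]
By \eqref{poly} and \eqref{gron}, the symbol is polynomially bounded on $\R$, uniformly in $x$. So $(\widetilde v,\widetilde p)$ is smooth in $t$, absolutely continuous in $x$, and solves $\widetilde v_t=\widetilde p_x$, $\widetilde p_t=a\widetilde v_x$ with $\widetilde v(t,d)=0$. By Lemmas~\ref{LemType} and \ref{LemPW}, it has compact support in $t$ and equals $U$ at $t=0$ for $x\ge x_0$. Integrating the first identity in \eqref{ident} for $(\widetilde v,\widetilde p)$ over $(-\infty,0)\times\Omega$ and using Plancherel's theorem, we find
\[
\int_{x_0}^d\E(0,x)\,dx\le2\int_{-\infty}^0|\widetilde v(t,c)\widetilde p(t,c)|\,dt\le K^2\int_\R\chi^2|p(t,d)|^2dt .
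\]
Shrinking $\chi$ gives $\int_{x_0}^d\E(0,x)\,dx\le K^2\int_{-\tau}^\tau|p(t,d)|^2dt$, and the symmetric estimate holds at $c$. For one end, take $x_0$ to be the opposite end. For two ends, take $x_0$ with $\ell(c,x_0)=L/2$ and add the two estimates.
\end{proof}

\section{On Boundary Null Controllability}
\label{Sec6}

Let $V'$ be the dual of $V$ with pivot space $L^2(\Omega)$. As in \cite{KKL}, the solution of \eqref{sys1}--\eqref{sys2} with $(y_0,y_1)\in L^2(\Omega)\times V'$ is defined by transposition: for every free solution and every $t\in[0,T]$,
\begin{multline}
\label{transp}
\langle y_t(t),w(t)\rangle-\int_\Omega y(t)w_t(t)\,dx
=\langle y_1,w(0)\rangle-\int_\Omega y_0w_t(0)\,dx\\
+\int_0^t\big(f_c(\tau)p(\tau,c)-f_d(\tau)p(\tau,d)\big)\,d\tau .
\end{multline}
By Lemma~\ref{LemFree}, this determines $(y(t),y_t(t))\in L^2(\Omega)\times V'$ uniquely. For a temperate weight $\rho$, let $X_\rho\subset L^2(\Omega)\times V'$ be the Hilbert space with squared norm
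\[
\sum_{n\ge1}\rho(\lambda_n)^2\big(|(y_0,\phi_n)|^2+\lambda_n^{-2}|\langle y_1,\phi_n\rangle|^2\big).
\]
Thus $X_1=L^2(\Omega)\times V'$, and $X_\rho=D(A^{s/2})\times D(A^{(s-1)/2})$ for $\rho=(1+|\lambda|)^s$, $s\ge0$.

\begin{definition}
The space $X_\rho$ is null controllable from $\Gamma$ in time $T$ if for every $(y_0,y_1)\in X_\rho$ there are controls $f_\gamma\in L^2(0,T)$, $\gamma\in\Gamma$, with $y(T)=y_t(T)=0$. The infimum of such times is the minimal time $T^*_\Gamma(\rho)$; it is $+\infty$ if there are none.
\end{definition}

The free evolution is a group on $X_1$, so null controllability of $X_1$ is the same as exact controllability in $L^2(\Omega)\times V'$. We can now prove the main result.

\begin{theorem}
\label{ThMain}
Let $a$ satisfy {\rm(i)--(iii)}, let $\emptyset\ne\Gamma\subset\{c,d\}$, and let $\rho$ be a temperate weight. Then, with $W_T$ defined by \eqref{W},
\[
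T^*_\Gamma(\rho)=\inf\Big\{T>0:\ \sup_{\lambda\in\R}\frac{W_T(\lambda)}{\rho(\lambda)}<\infty\Big\}.
\]
If all points are transparent, the system is exactly controllable from both ends if and only if $T\ge L$, and from either single end if and only if $T\ge2L$.
\end{theorem}
\begin{proof}
Let $\mathcal H$ be the Hilbert space of free solutions. The initial terms and the boundary terms on the right of \eqref{transp}, with $t=T$, define bounded operators $\mathcal F:X_\rho\to\mathcal H'$ and $\mathcal G:L^2(0,T)^\Gamma\to\mathcal H'$. Null controllability means that the range of $\mathcal F$ lies in the range of $\mathcal G$. By Douglas's lemma \cite{Douglas}, this inclusion holds if and only if $\|\mathcal F^*U\|\le C\|\mathcal G^*U\|$ for all $U\in\mathcal H$. Here
\[
\|\mathcal F^*U\|^2=\sum_{n\ge1}\frac{\lambda_n^2|(w(0),\phi_n)|^2+|(w_t(0),\phi_n)|^2}{\rho(\lambda_n)^2}=\|U\|_\rho^2
\]
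and $\|\mathcal G^*U\|^2=\sum_{\gamma\in\Gamma}\int_0^T|p(t,\gamma)|^2dt$. After a translation in time, the condition is \eqref{obs}. The formula now follows from Theorem~\ref{ThObs}(a),(b).

If $T<L$ in the case of two ends, or $T<2L$ in the case of one end, some point of $\Omega_0$ is at travel time more than $T/2$ from $\Gamma$. Then $W_T=+\infty$. Together with Theorem~\ref{ThObs}(c), this gives the last assertion.
\end{proof}

For one degeneration point, which is the setting of \cite{KKL}, the formula reduces to an alternative.

\begin{theorem}
\label{ThOne}
Let $N=1$, let $a$ satisfy {\rm(i)--(ii)}, and let $\rho$ be a temperate weight.
\begin{enumerate}
\item[\rm(a)] If $\omega_1/\rho$ is bounded, then the minimal time for $X_\rho$ is $L_1+L_2$ with two controls and $2(L_1+L_2)$ with one control at either end.
\item[\rm(b)] Otherwise it is $2\max\{L_1,L_2\}$ with two controls, and $X_\rho$ is not null controllable from a single end in any time.
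\end{enumerate}
In particular, the system is exactly controllable from one end in time $T$ if and only if $x_1$ is transparent and $T\ge2(L_1+L_2)$.
\end{theorem}
\begin{proof}
For one end, $W_T=+\infty$ if $T<2L$ and $W_T=\omega_1$ if $T\ge2L$. For two ends, $W_T=+\infty$ if $T<L$ and $W_T=1$ if $T\ge2\max\{L_1,L_2\}$. Let $L\le T<2\max\{L_1,L_2\}$. Then every point is within travel time $T/2$ of some end, so $W_T\le\omega_1$. The points on the longer side close to $x_1$ are out of reach of their own end, so $W_T=\omega_1$. Apply Theorem~\ref{ThMain}.
\end{proof}

\begin{example}\rm
Consider \eqref{model}. By Example~\ref{ExPower}, exact controllability from one end holds in some time if and only if $\mu_1=\mu_2<1$. If $\mu_1,\mu_2<1$, $T>2L$ and $s\ge0$, then $D(A^{s/2})\times D(A^{(s-1)/2})$ is null controllable from one end if and only if $s\ge\sigma$.

Now take $\Omega=(15/16,2)$ and $\mu_2=1/2$, so that $L_2=4/3$. For $\mu_1=1/2$ we have $L_1=1/6$, and the minimal time of exact controllability with two controls is $3/2$. For every other $\mu_1\in(0,1)$ we have $L_1\le1/2$, and the minimal time is $8/3$. In all these cases the sufficient time of \cite{KKL} satisfies $T_a>4/(2-\max\{\mu_1,\mu_2\})\ge8/3$.
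\end{example}

With several points, even two controls can fail, although all points are weak. This happens exactly when two points become opaque along a common sequence of frequencies.

\begin{theorem}
\label{ThMany}
Let $a$ satisfy {\rm(i)--(iii)}. Exact controllability from one end holds in some time if and only if all points are transparent. Exact controllability from both ends holds in some time if and only if $\min\{\omega_i,\omega_j\}$ is bounded for all $i\ne j$. In that case the minimal time with two controls is
\[
T_0=\max\Big(\{L\}\cup\big\{2\ell(c,x_j),\ 2\ell(x_j,d):\ x_j\text{ is opaque}\big\}\Big).
\]
\end{theorem}
\begin{proof}
For one end and $T\ge2L$ we have $W_T=\omega_1\cdots\omega_N$, which gives the first assertion. Let $\Gamma=\{c,d\}$. Taking $x$ between $x_i$ and $x_j$ in \eqref{W} shows that $W_T\ge\min\{\omega_i,\omega_j\}$, so the stated condition is necessary.

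Suppose it holds with a bound $C$. At each frequency at most one opacity exceeds $C$, so $\min\{\omega_{c,x},\omega_{d,x}\}\le C^N$ for all $x$. Let $T\ge T_0$. A point out of reach of one end is within reach of the other, and no opaque point separates it from the latter. Hence $W_T$ is bounded. If $T<L$, then $W_T=+\infty$. If $T<2\ell(c,x_j)$ with $x_j$ opaque, the points slightly to the left of $x_j$ give $W_T\ge\omega_j$, and the case $T<2\ell(x_j,d)$ is symmetric. Thus $W_T$ is bounded exactly for $T\ge T_0$, and Theorem~\ref{ThMain} completes the proof.
\end{proof}

\end{document}
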